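# Steering opinion dynamics by weakening existing ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bounded confidence opinion dynamics under a control that can only weaken existing ties, at a limited speed. The network is connected, its ties are mutual, and the two directions of a tie are controlled separately. The $N$ initial opinions are independent and uniform on $[-1,1]$. Suppose that degrees are bounded and that the number of individuals with at least three ties tends to infinity. We prove that, for every fixed positive confidence radius, speed and $\varepsilon$, with high probability the population can be brought to exact consensus at any point of $[-1+\varepsilon,1-\varepsilon]$. Alternatively, all but a bounded number of individuals can be brought arbitrarily close to any prescribed opinions in this interval.

For arbitrary degrees, we characterise the network sequences on which reweighting existing ties achieves consensus, with high probability, at every confidence radius. For bounded degrees, with a positive fraction of individuals having at least three ties, we show that the critical confidence radius has order $1/\log N$ at every fixed speed. No bound on the control time is given.

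**A platform that ranks content can make a contact less visible, but it cannot make strangers into friends. We show that, in a standard model on large sparse networks with random opinions, the first power is enough. A single branch point with favourable opinions around it can be operated as a reusable source of opinions, which are then passed to everyone else. Almost every large population with bounded degrees and many branch points contains one.**

## 1 Introduction

In the bounded confidence models of Hegselmann and Krause [1] and Deffuant *et al.* [2], individuals respond only to opinions within a radius $r$ of their own. Nugent, Gomes and Wolfram [3] proposed steering such a population through the weights of its social network, which may change only at a finite speed. For smoothed bounded confidence interactions, they proved that any target strictly inside the initial range of opinions can be reached if the opinions have no gap of size $r$. Their control must be able to create any edge, and to remove edges at a speed growing at least linearly in $N$. It replaces the initial network by one that links individuals in the order of their opinions.

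Remark 2.1 of [3] mentions a control that acts only on existing edges, and sets it aside as both severely limited and hard to analyse. The difficulty is present from the start. If degrees are bounded, $r$ is small and opinions are random, then most individuals have no neighbour to whom they would listen.

This paper analyses such controls. We assume a connected network of mutual ties, whose two directions are controlled separately, and independent uniform opinions. There are three main results, each holding with high probability.

1. If degrees are bounded and the number of branch points diverges, weakening ties gives consensus at every target away from $\pm1$. This holds at any fixed radius and speed, however small. Outside a bounded set of individuals, any opinion profile away from $\pm1$ can also be approximated (Theorem 3.1).
2. For arbitrary degrees, consensus is attainable at every radius if and only if the total degree of the branch points diverges. A speed proportional to the maximum degree then suffices (Theorem 3.2).
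3. For bounded degrees and a positive fraction of branch points, control becomes possible at a radius of order $1/\log N$ (Theorem 3.3).

Several earlier works are related. Lorenz and Urbig [4] enforce consensus in the Deffuant model by choosing which pairs communicate. Li, Motsch and Weber [5] modify individuals' velocities to preserve connectivity. Closest in motivation are Chen and Zaman [6], who optimise the suppression of existing edges, known as shadow banning, and show by simulation that it can shift and polarise opinions. Optimal network controls are studied further in [7, 8, 9]. We know of no earlier theorem giving consensus at a prescribed target by weakening ties alone, when the ties within the confidence radius do not connect the population.

Some of our ideas have counterparts elsewhere. Using a branch point to rearrange the contents of a path is familiar from pebble motion on graphs [10]. The line is also exceptional in the water transport problem of Häggström and Hirscher [11], which concerns symmetric averaging without a confidence bound. The scale $1/\log N$ appears in jigsaw percolation [12, 13], and our lower bound on the critical radius adapts the argument of Gravner and Sivakoff [13], which goes back to Aizenman and Lebowitz [14].

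Section 2 states the model and reduces the control problem to finding a finite sequence of elementary moves. Section 3.1 gives deterministic conditions for controllability, and Sections 3.2–3.4 prove the three theorems. Section 4 discusses limitations. Two analytic lemmas are proved in Appendix A.

## 2 Model Formulation

Let $\Lambda=\{1,\dots,N\}$, with $N\ge2$. As in [3], opinions $x_i\in[-1,1]$ and weights $w_{ij}\in[0,1]$ satisfy

$$
\frac{dx_i}{dt}=\frac1{k_i}\sum_{j}w_{ij}\,\phi(|x_j-x_i|)\,(x_j-x_i),\qquad \frac{dw_{ij}}{dt}=f(u_{ij},w_{ij})\quad(i\ne j),\tag{1}
$$

where $w_{ii}=1$, $k_i=\sum_jw_{ij}\ge1$, and $u$ is the control.

**Assumption 1.** The function $\phi:[0,2]\to[0,1]$ is Lipschitz, and there is a *confidence radius* $r>0$ such that $\phi(s)>0$ exactly when $s<r$. Taking $r>2$ covers strictly positive $\phi$.

**Assumption 2.** There is an undirected graph $G$ on $\Lambda$ such that, for $i\ne j$, $w_{ij}(0)>0$ exactly when $\{i,j\}$ is an edge. We call these edges *ties*. The weights $w_{ij}$ and $w_{ji}$ need not be equal.

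**Assumption 3.** We have $f(0,\cdot)=0$. There are a control value $u^-$ and a *speed* $\sigma>0$ such that $f(u^-,\cdot)$ is Lipschitz, $f(u^-,0)=0$, and

$$f(u^-,w)\le-\sigma w\qquad\text{for }0\le w\le \bar w:=\max_{i\ne j}w_{ij}(0).$$

This covers both weight dynamics of [3]. For the memory dynamics $f=s(u)(\ell(u)-w)$ with $s(0)=0$ and $\ell(u^-)=0$, the speed is $s(u^-)$. For the logistic dynamics $f=uw(1-w)$ with $u^-<0$ and $\bar w<1$, it is $|u^-|(1-\bar w)$.

**Definition 2.1.** A *weakening control* takes values in $\{0,u^-\}$ and switches finitely often in bounded time intervals. A *reweighting* is any measurable choice of weights $w_{ij}(t)\in[0,1]$ on the ties, with $w_{ii}=1$ and all other weights zero.

Under a weakening control, the weights on ties never increase and never reach zero. Our positive results use these controls. Our negative results hold for all reweightings.

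**Definition 2.2.** For $\varepsilon\in(0,1)$, the population is *$\varepsilon$-controllable* if, for every $x^*\in[-1+\varepsilon,1-\varepsilon]$, some weakening control gives $x_i(t)\to x^*$ for all $i$.

The *range* of a set of individuals is the smallest closed interval containing their opinions. We use the standard fact that it cannot expand while the set receives no outside influence. A set of opinions is an *$r$-chain* if, in increasing order, consecutive values differ by less than $r$.

Suppose that $u^-$ is applied to every weight from time $t_0$ onwards. Since $s\phi(s)\le r$, we have, as in Lemma 3.1 of [3],

$$\int_{t_0}^\infty\Big|\frac{dx_i}{dt}\Big|\,dt\le\frac r\sigma\sum_{j\ne i}w_{ij}(t_0).\tag{2}$$

The opinions therefore converge. We call their limit the *rest profile* of the state at time $t_0$, and write $\hat x$ for the rest profile of the initial state.

**Definition 2.3.** The *gap* of a tie $\{i,j\}$ is $|x_i-x_j|$, and the tie is *active* if its gap is less than $r$. A *move* replaces $x_i$ by $(1-\theta)x_i+\theta x_j$, where $\{i,j\}$ is active and $\theta\in[0,1]$. If $\theta=1$, we say that $i$ *copies* $j$. The move is *within* a set if that set contains $i$ and $j$.

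All sequences of moves are finite. Two observations will be used repeatedly. First, a move can be split in two, so an individual can pause at any value it passes. Second, a connected set whose members share an opinion can *follow* any one member: after each move of that member, which has length less than $r$, the others copy the new value one at a time.

**Lemma 2.1.** *Suppose that moves lead from the rest profile of the current state to a profile $y$. For every $\delta>0$, a weakening control leads in finite time to a state whose rest profile is within $\delta$ of $y$ in each coordinate.*

The proof is in Appendix A. The control waits until all weights are small, then holds one of them fixed while the others continue to decay.

**Lemma 2.2.** *Let $C$ be connected by active ties and have range $[a,b]$. If $a\le a'\le b'\le b$, moves within $C$ can replace each opinion in $C$ by the nearest point of $[a',b']$.*

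*Proof.* Suppose the least opinion $c$ is below $a'$. Let $c'$ be the smaller of $a'$ and the next distinct opinion. While anyone holds $c$, one such individual has an active tie to an opinion at least $c'$, and can move to $c'$. In particular $c'-c<r$, so active ties in $C$ remain active. Repeating this raises every opinion below $a'$ to $a'$. Opinions above $b'$ are lowered in the same way. ∎

**Proposition 2.1.** *Let $G$ be connected. Suppose that moves lead from $\hat x$ to a profile $y$ with*

$$\min y<x^*<\max y,\qquad \max y-\min y<r.\tag{3}$$

*Then a weakening control gives consensus at $x^*$.*

*Proof.* The inequalities are strict, so Lemma 2.1 gives a state whose rest profile satisfies (3). All ties are active in this profile. By Lemma 2.2, moves project it onto $[x^*-1/n,x^*+1/n]$, which preserves (3). Lemma 2.1 then gives a rest profile that satisfies (3) and lies within $2/n$ of $x^*$. Weaken all weights for at least one unit of time, and until the actual opinions are within $3/n$ of $x^*$. They remain so under any later control. Carrying this out for $n=1,2,\dots$ proves the claim. ∎

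## 3 Model Analysis

We first identify small configurations that give control of the whole population. We then determine when random opinions contain one.

### 3.1 Sources of opinions

Every move averages opinions, so one might expect a finite group to run out of disagreement to pass on. The following definition describes a group that does not.

**Definition 3.1.** A set $Q$, with its current opinions, is a *source* if its range $[a,b]$ has $a<b$ and moves within $Q$ can do each of the following.

- **(S1)** Make any chosen member take both values $a$ and $b$, and then restore all opinions in $Q$.
- **(S2)** Give $Q$ any prescribed range $[a',b']$ with $a<a'<b'<b$.

**Proposition 3.1.** *Let $G$ be connected. Suppose that moves lead from $\hat x$ to a profile in which $Q$ is a source with range $[a,b]$ and all opinions lie in $(a-r,b+r)$. Then:*

*(a) for every $x^*\in(a,b)$, a weakening control gives consensus at $x^*$;*

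*(b) for every $y\in[a,b]^N$ and $\delta>0$, a weakening control makes all opinions converge, with $|\lim_{t\to\infty}x_i(t)-y_i|<\delta$ for all $i\notin Q$.*

*Proof.* We treat the individuals $v\notin Q$ in order of decreasing distance from $Q$. Let $p_0,\dots,p_n=v$ be a shortest path from $Q$ to $v$, and repeatedly run the loop (S1) for $p_0$. In each loop $p_0$ passes through all of $[a,b]$.

During the first loop $p_0$ comes within distance less than $r$ of $p_1$, which copies it and follows it from then on. During the second loop $p_2$ joins in the same way, and so on. Once $v$ has joined, run one more loop and leave $v$ behind at $y_v$. The source is restored, no previously treated individual has moved, and all opinions remain in $(a-r,b+r)$.

Thus moves produce $y$ outside $Q$. Lemma 2.1, followed by weakening all weights for ever, gives (b). For (a), take every $y_i=x^*$ and apply (S2) with $a'<x^*<b'$ and $b'-a'<r$. Proposition 2.1 completes the proof. ∎

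Our main construction needs only one branch point. An *$L$-junction* consists of a path $v_{-L},\dots,v_L$ in $G$ and a further neighbour $z$ of its centre $v_0$. Other ties among these individuals are allowed.

**Proposition 3.2.** *Let $Q$ be an $L$-junction with $L\ge12/r+4$. Suppose that the ties of its path are active, that the path has range $[a,b]$ with $a<b$, and that $x_z\in(a-r,b+r)$. Then moves within $Q$ make it a source with range $[a,b]$.*

*Proof.* We use the path as a tape and $z$ as a memory for one value. The aim is to reverse a monotone sequence of opinions on the tape.

**Step 1: words.** Read the opinions along the path and merge consecutive equal values. The result is a *word*, each letter of which occupies a block of vertices. In all our words, consecutive letters differ by less than $r$.

One copy moves the boundary between two blocks by one place, provided neither block disappears, and this is reversible. Any arrangement of a word can be turned in this way into the one with all boundaries as far left as possible. Hence we can *slide* between any two arrangements of the same word.

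We can also *delete* a letter by letting its block copy an adjacent block. We do so only at an end of the word, or when the two neighbouring letters differ by less than $r$.

Delete end letters until the word runs from $a$ to $b$, reading the path backwards if necessary. Then delete interior letters for as long as possible. An interior local extremum can always be deleted, so the result is increasing:

$$a=c_0<c_1<\dots<c_m=b,\qquad c_{l+2}-c_l\ge r.$$

It follows that $m\le4/r+1$, and so $L\ge3m+1$.

**Step 2: setting the memory.** Consider a word with at most $3m+1$ letters that contains $a$ and $b$. By sliding, any chosen letter can be placed on all of $v_{-1},v_0,v_1$. In particular $v_0$ can travel back and forth between $a$ and $b$. Sliding does not use $z$, so $z$ can join $v_0$, follow it, and be left at any value in $[a,b]$. The word is unchanged.

**Step 3: reversing the word.** For $0\le l\le m$, let

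$$\omega_l=(c_0,c_1,\dots,c_l,\dots,c_1,c_0,c_1,\dots,c_m).$$

This word has $2l+m+1\le3m+1$ letters, and $\omega_0$ is the word from Step 1.

Given $\omega_l$ with $l<m$, set $x_z=c_{l+1}$. Place the first occurrence of $c_l$ on $v_{-1},v_0,v_1$, and let $v_0$ copy $z$. This replaces $c_l$ by $c_l,c_{l+1},c_l$, giving $\omega_{l+1}$.

On reaching $\omega_m$, delete its first $m$ and last $m$ letters. This leaves $(c_m,\dots,c_0)$. The same procedure on the reflected path restores $\omega_0$.

**Step 4: the source.** Fix an arrangement of $\omega_0$, with $x_z=a$. By sliding, a vertex $v_i$ can read the last letter if $i\ge0$ and the first letter if $i\le0$. It therefore takes one of the values $a,b$ before the reversal and the other after it. Step 2 lets $z$ take both values. Reversing again, resetting $z$ and sliding restores the profile, which proves (S1). For (S2), set $x_z=a'$ and apply Lemma 2.2 to the path. ∎

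A second construction uses many neighbours in place of a long path.

**Proposition 3.3.** *Divide an interval $I$ into $M\ge5$ closed windows of equal length $h\le r/4$. Let $C$ be a connected set whose members share an opinion in $I$. Let $Z$ consist of $M$ individuals outside $C$, each with a tie to $C$, whose opinions lie one in each window.*

*(a) If $C'\supseteq C$ is connected, disjoint from $Z$, and has opinions in $I$, then moves made by members of $C'$ bring $C'$ to a common opinion in $I$.*

*(b) Moves within $C\cup Z$ make it a source whose range contains all points of $I$ at distance at least $2h$ from its ends.*

*Proof.* If the opinion of $C$ differs from that of $z\in Z$ by less than $r$, a neighbour of $z$ in $C$ can move towards $z$ while the rest of $C$ follows. Thus $C$ can travel freely through the range of any subset of $Z$ whose opinions form an $r$-chain, provided it starts at distance less than $r$ from that range.

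The opinions of $Z$ form an $r$-chain whose range is within $h$ of every point of $I$. So $C$ can approach the opinion of any neighbour in $C'$, which then copies it and joins it. Repeating this proves (a).

For (b), let $\zeta_1\le\dots\le\zeta_M$ be the opinions in $Z$. Let $C$ collect the lowest member and carry it to $a=\zeta_2$, then carry the highest to $b=\zeta_{M-1}$. Now, if any one member of $Z$ is omitted, the others have range $[a,b]$ and consecutive differences at most $3h<r$. Hence $C$ can collect any member, carry it to $a$ and $b$, put it back and return. This proves (S1).

For (S2), take $C$ to $a$ and then up to $a'$, collecting each member of $Z$ that it meets. The next member above is always less than $r$ away. Leave the collected members at $a'$. The opinions of $Z$ now form an $r$-chain from $a'$ to $b$, so we can do the same from $b$ down to $b'$. ∎

### 3.2 Controllability at every speed

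From now on the initial opinions are independent and uniform on $[-1,1]$. We consider graphs $G_N$ on $N$ vertices, and *with high probability* means with probability tending to one as $N\to\infty$. In each positive result we construct one event on which the conclusion holds for all $\phi$, $f$ and $w(0)$ satisfying Assumptions 1–3 with the given $G_N$, $r$ and $\sigma$.

**Definition 3.2.** A *branch point* is a vertex of degree at least three. The *branching* $B(G)$ is the sum of the degrees of the branch points.

When $\sigma$ is small, $\hat x$ may be far from $x(0)$. The next lemma, proved in Appendix A, shows that a slowly varying part of the profile survives. Write $\tau=\Delta/\sigma$, where $\Delta$ is the degree bound in use.

**Lemma 3.1.** *Weaken all weights from time $0$, and let $H$ be a spanning subgraph of $G$ containing every tie that is ever active. Suppose that each individual at distance less than $n$ from $v$ in $H$ has at most $\Delta$ ties in $H$, each with initial gap at most $g$. Then*

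$$|\hat x_v-x_v(0)|\le\frac g2\,(\mathrm e^{2\tau}-1)+\frac{2(2\tau)^n}{n!}.$$

**Lemma 3.2.** *A connected graph $G$ with degrees at most $\Delta$ has a spanning tree with at least $B(G)/(\Delta^3+\Delta)$ branch points.*

*Proof.* There are at least $B(G)/\Delta$ branch points in $G$. A ball of radius two has at most $\Delta^2+1$ vertices, so we can greedily choose the stated number at mutual distance at least three. Their stars are disjoint. They form a forest, which extends to a spanning tree. ∎

**Theorem 3.1.** *Fix $r,\sigma>0$, $\varepsilon\in(0,1)$ and $\Delta\ge3$. Let $G_N$ be connected, with degrees at most $\Delta$ and $B(G_N)\to\infty$. With high probability:*

*(a) the population is $\varepsilon$-controllable;*

*(b) there is a set $Q$ of at most $K=K(r,\sigma,\varepsilon,\Delta)$ individuals such that, for every $y\in[-1+\varepsilon,1-\varepsilon]^N$ and $\delta>0$, some weakening control gives $|\lim_{t\to\infty}x_i(t)-y_i|<\delta$ for all $i\notin Q$.*

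*Proof.* We show that each junction yields a source with probability bounded below, and then find many independent junctions.

**Step 1: one junction.** Put $\mu=\min(r,\varepsilon)/4$ and $\eta=\mu\mathrm e^{-2\tau}/3$. Choose integers $n\ge1$ and $L$ with

$$\frac{2(2\tau)^n}{n!}\le\frac\mu2,\qquad L\ge\max\Big\{\frac{12}r+4,\ \Delta^{2/\eta+1}\Big\},$$

and let $R=L+n$. For an $L$-junction with centre $v_0$, define

$$F(v)=\min\{1,\,-1+\eta\operatorname{dist}(v,v_0)\}.$$

We have $F(v_0)=-1$. The path has more vertices than the ball of radius $2/\eta$ about $v_0$, so $F=1$ somewhere on it.

Consider the event that $|x_v(0)-F(v)|\le\eta$ throughout the ball of radius $R$ about $v_0$. Its probability is at least $p=(\eta/2)^{\Delta^{R+1}}$. On this event, ties in the ball have initial gaps at most $3\eta$. For each $v$ on the path, Lemma 3.1 gives

$$|\hat x_v-F(v)|\le\eta+\frac{3\eta}2(\mathrm e^{2\tau}-1)+\frac\mu2\le\mu .$$

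In $\hat x$, the ties of the path therefore have gaps at most $\eta+2\mu<r$, and its range $[a,b]$ contains $[-1+\mu,1-\mu]$. In particular $[-1,1]\subset(a-r,b+r)$. Propositions 3.2 and 3.1 give (a) and (b), with $K=2L+2$. This step used the degree bound only inside the ball.

**Step 2: many junctions.** Root the tree from Lemma 3.2 at a leaf. If no path from the root contains more than $l$ branch points of the tree, there are at most $\Delta^l$ other leaves, and hence at most $\Delta^l$ branch points. Since $B(G_N)\to\infty$, some path contains a number of branch points tending to infinity.

All but $2L$ of these are at least $L$ steps from both ends of the path. Each has a neighbour off the path, so is the centre of an $L$-junction. As degrees are bounded, we can select $m_N\to\infty$ centres whose balls of radius $R$ are disjoint. Their events are independent, and the probability that all fail is at most $(1-p)^{m_N}\to0$. ∎

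The same argument applies to sparse Erdős–Rényi graphs, the model used for simulations in [3].

**Corollary 3.1.** *Fix $c>1$, $r,\sigma>0$ and $\varepsilon\in(0,1)$. Let $G_N$ be the Erdős–Rényi graph with edge probability $c/N$, independent of the opinions. With high probability, conclusions (a) and (b) of Theorem 3.1 hold for its largest component.*

*Proof.* We use local convergence of the giant component [15, Section 2.6]. For a fixed finite rooted tree of depth $d$, the fraction of vertices that lie in the largest component and have this tree as their ball of radius $d$ converges in probability to a positive constant.

Take $R$ from Step 1 with $\Delta=3$, and let the tree consist of three paths of length $2R+1$ joined at the root. Distinct roots of this kind are more than $2R$ apart. Conditionally on the graph, Step 1 thus supplies a diverging number of independent trials. ∎

### 3.3 The role of branching

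Without a branch point, the tape in Proposition 3.2 cannot be rewritten. The next result shows that no other strategy avoids this obstacle. Along a path, closing a large gap uses up disagreement stored in small gaps.

**Proposition 3.4.** *For every connected $G$, the probability that some reweighting gives consensus is at most $4\mathrm e\,r\,(B(G)+2)$.*

*Proof.* We may assume $r\le1/(4\mathrm e)$. Let $U$ be the set of branch points, or a single vertex if there are none. The degrees in $U$ sum to at most $B(G)+2$.

Suppose a reweighting gives consensus. Let $d_e(t)$ be the gap of a tie $e$, and let $t_e<\infty$ be the first time at which $d_e\le r$. Among ties meeting $U$, choose $e_1=\{p_0,p_1\}$, with $p_0\in U$, for which this time is least. Write $t_*=t_{e_1}$.

Extend $e_1$ to a maximal path $p_0,p_1,\dots,p_n$ whose further ties $e_l=\{p_{l-1},p_l\}$, $l\ge2$, satisfy $t_{e_l}<t_*$. Ties with $t_e<t_*$ do not meet $U$, and vertices outside $U$ have degree at most two. By maximality, any tie that meets this path and is active before $t_*$ belongs to the path.

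Define

$$\psi_e(t)=\begin{cases}2r-d_e(t),&t<t_e,\\ d_e(t),&t\ge t_e,\end{cases}\qquad \Psi=\sum_{l=1}^n\psi_{e_l}.$$

Each $\psi_e$ is Lipschitz, and $\psi_e(0)\le2r-d_e(0)$.

For almost every $t$, the derivative of $d_{\{i,j\}}$ is $\operatorname{sgn}(x_i-x_j)(\dot x_i-\dot x_j)$. Write $\dot x_i=\sum_j\alpha_{ij}(x_j-x_i)$, with $\alpha_{ij}\ge0$, and substitute this into $\dot\Psi$. Before $t_*$, a non-zero term with $i$ on the path comes from an active tie $e=\{i,j\}$ of the path. It contributes $-\alpha_{ij}|x_j-x_i|$ through $\psi_e$. It contributes at most $+\alpha_{ij}|x_j-x_i|$ through the other path tie at $i$, if there is one. Hence $\Psi(0)\ge\Psi(t_*)\ge0$, which gives

$$\sum_{l=1}^nd_{e_l}(0)\le2rn.\tag{4}$$

The initial gaps along a fixed path have joint density at most one. Thus (4) has probability at most $(2rn)^n/n!\le(2\mathrm er)^n$. Our path has no interior branch point, so it is determined by $p_0$, $p_1$ and $n$. Summing over these choices proves the claim. ∎

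**Theorem 3.2.** *Let $G_N$ be connected graphs with arbitrary maximum degrees $\Delta_N$. The following are equivalent.*

*(a) $B(G_N)\to\infty$.*

*(b) For every $r>0$ and $\varepsilon\in(0,1)$ there is a constant $A$ such that, at speed $A\Delta_N$, the population is $\varepsilon$-controllable with high probability.*

*(c) For every fixed $\phi$ satisfying Assumption 1, with high probability some reweighting gives consensus.*

*Proof.* Clearly (b) implies (c). If $B(G_N)$ is bounded along a subsequence, Proposition 3.4 contradicts (c) for small $r$. So (c) implies (a).

Assume (a). Divide $[-1,1]$ into $M$ windows of length $h\le\min(r/4,\varepsilon/3)$, and put $A=3r/h$. It suffices to consider subsequences on which $\Delta_N$ is constant or tends to infinity. Theorem 3.1 covers the first case.

In the second, let $v$ have degree $\Delta_N$. With probability at least $1-M(1-h/6)^{\Delta_N}$, the middle third of every window contains the initial opinion of a neighbour of $v$. By (2), $|\hat x_i-x_i(0)|\le h/3$ for all $i$, so these neighbours lie in the same windows in $\hat x$. Apply Proposition 3.3(b) with $C=\{v\}$. Since $2h<\min(r,\varepsilon)$, Proposition 3.1 gives (b). ∎

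### 3.4 The critical confidence radius

We now let the interaction function depend on $N$, and ask how quickly its radius may shrink. The next theorem covers, in particular, all connected graphs with degrees between $3$ and $\Delta$.

**Theorem 3.3.** *Fix $\Delta\ge3$ and $\sigma,\beta>0$. There is a constant $c_1=c_1(\Delta,\sigma,\beta)$ with the following property. Let $G_N$ be connected, with degrees at most $\Delta$ and $B(G_N)\ge\beta N$, and let $r=r_N\to0$.*

*(a) If $r\le1/(25\Delta\log N)$, then with high probability no reweighting gives consensus.*

*(b) If $r\ge c_1/\log N$, then for every fixed $\varepsilon\in(0,1)$ the population is $\varepsilon$-controllable at speed $\sigma$ with high probability.*

*Proof of (a).* Start with each individual in a separate class. Repeatedly merge two classes if a tie joins them and their initial ranges are less than $r$ apart. Every class is connected, and its initial opinions form an $r$-chain. This is jigsaw percolation [12] for $G_N$ and the graph that joins opinions less than $r$ apart.

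Suppose the process stops with several classes. For any reweighting, solve the opinion equations with the interactions between classes omitted and the $k_i$ unchanged. Each class stays in its initial range, so the omitted terms vanish. By uniqueness this is the true solution. Some tie joins two classes, and its gap is always at least $r$. Hence consensus requires the process to end with one class.

Put $l=\lceil\log N\rceil+1$. A merger at most doubles the largest class size, so consensus requires a class of some size $n\in[l,2l]$ to appear. There are at most $N(\mathrm e\Delta)^n$ connected sets of size $n$ [13, Lemma 3.5]. Each forms an $r$-chain with probability at most $n!\,(r/2)^{n-1}\le(lr)^{n-1}$. For large $N$ we have $\mathrm e\Delta lr\le\mathrm e^{-2}$, so the total probability is at most

$$(l+1)\,N\mathrm e\Delta\,\mathrm e^{-2(l-1)}\le\frac{(l+1)\,\mathrm e\Delta}{N}\to0.\qquad∎$$

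*Proof of (b).* The event used in Theorem 3.1 is now too rare. We instead grow a source through a geometric sequence of scales, using Proposition 3.3(a). Most of its members join at the last few scales, where the conditions on their opinions are mild. This gives an event of probability $\mathrm e^{-O(1/r)}$. All constants below depend only on $\Delta,\sigma,\beta$.

**Step 1: nested trees.** The spanning tree $T$ from Lemma 3.2 has more leaves than branch points. We can therefore mark at least $\gamma N$ of its leaves, no two adjacent in $G_N$, for a constant $\gamma\in(0,1)$. Call a subtree *rich* if at least a fraction $\gamma/2$ of its vertices are marked.

Set $\lambda=2\tau+1$ and $q=\lceil16\Delta^2/\gamma\rceil$, and fix an even integer $M\ge32q\Delta\lambda$. For a large integer constant $A$, chosen in Step 2, let

$$M_j=q^{j-1}M,\qquad n_j=AM_j.$$

Let $J$ be least with $M_J\ge8/r$, and put $h=2/M_J$. For large $N$ we have $r/(4q)<h\le r/4$ and $n_J=O(1/r)=o(N)$. Let $I_j$ be the interval centred at $0$ that consists of $M_j$ windows of length $h$. Then

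$$|I_j|=2q^{j-J},\qquad I_J=[-1,1],\qquad |I_1|\ge8\Delta\lambda r.\tag{5}$$

A subtree with $n\ge2$ vertices splits into two subtrees, each with at least $n/(2\Delta)$ vertices: cut the edge from a centroid to its largest branch. By repeatedly splitting pieces larger than $n_J$, partition $T$ into subtrees with sizes in $[n_J/(2\Delta),n_J]$. At least $\gamma N/2$ marked leaves lie in rich pieces, so there are at least $\gamma N/(2n_J)$ rich pieces.

Fix one, $T_J$. Every partition of a rich tree has a rich piece, so further splitting gives rich subtrees

$$T_1\subset\dots\subset T_J,\qquad \frac{n_j}{2\Delta}\le|T_j|\le n_j.$$

Each $T_j$ contains at least $\gamma n_j/(4\Delta)$ marked leaves.

**Step 2: choosing the leaves.** Choose sets $Z^+$ and $Z^-$, each of $M/2$ marked leaves in $T_1$, at distance at least $M\mathrm e^{2\tau}$ from each other in $G_N$. This is possible for large $A$, since the number of vertices within that distance of $Z^+$ is bounded independently of $A$. Put $Z_1=Z^+\cup Z^-$.

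For $j\ge2$, at most $2\Delta n_{j-1}\le\gamma n_j/(8\Delta)$ vertices lie in or are adjacent to $T_{j-1}$. Taking $A\ge8\Delta/\gamma$, we can choose a set $Z_j$ of $M_j$ marked leaves in $T_j$ that avoids them.

Let $Z=\bigcup_jZ_j$ and $C_j=T_j\setminus Z$. The sets $C_j$ are connected and nested, and each member of $Z_j$ has a tie to $C_j$.

**Step 3: a favourable event.** Call a tie *insulated* if its initial gap is at least $\lambda r$. When all weights are weakened from time $0$, (2) shows that nobody travels further than $\tau r$. Insulated ties then never become active.

Write $I_1=[-\rho,\rho]$, let $\eta=r\mathrm e^{-2\tau}/4$, and define

$$F(v)=\min\{\rho/2,\,-\rho/2+\eta\operatorname{dist}(v,Z^+)\}.$$

Let $E$ be the event that the initial opinions satisfy the following.

- **(E1)** $|x_v(0)-F(v)|\le\eta$ for $v\in C_1$.
- **(E2)** For each $j$, the opinions of $Z_j$ lie one in each window of $I_j$. Those of $Z^+$ occupy the right half of $I_1$.
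- **(E3)** For $j<J$, the opinions of $C_{j+1}\setminus C_j$ lie in the middle half of $I_j$.
- **(E4)** Every tie with exactly one end in $C_1\cup Z$ is insulated.

Suppose $E$ occurs. Since $\rho/\eta\le M\mathrm e^{2\tau}/2$, we have $F=\rho/2$ at neighbours of $Z^-$. At neighbours of $Z^+$ we have $F\le-\rho/2+\eta$. Ties between $Z_1$ and $C_1$ therefore have initial gaps at least $\rho/2-2\eta\ge\lambda r$, by (5). There are no ties within $Z$, and none between $C_1$ and $Z_j$ for $j\ge2$. Together with (E4), this shows that while all weights are weakened, $Z$ does not move and $C_1$ has no active tie to its complement.

Ties within $C_1$ have initial gaps at most $3\eta$. Apply Lemma 3.1 with the insulated ties removed, and let $n\to\infty$. The gaps of these ties in $\hat x$ are at most $3\eta\mathrm e^{2\tau}<r$. The range of $C_1$ stays in $I_1$. By (E3) and $\tau r\le|I_1|/4$, the opinions of $C_{j+1}\setminus C_j$ stay in $I_j$.

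Starting from $\hat x$, Lemma 2.2 brings $C_1$ to a common opinion. Proposition 3.3(a), applied successively with $C_j$, $Z_j$ and $I_j$, does the same for $C_2,\dots,C_J$. Proposition 3.3(b) then gives a source whose range contains $[-1+2h,1-2h]$. For large $N$ we have $2h<\min(r,\varepsilon)$, so Proposition 3.1 gives $\varepsilon$-controllability on $E$.

**Step 4: its probability.** Condition (E1) and the case $j=1$ of (E2) hold with probability at least $\eta^{n_1}(h/2)^M$. Independently, for each $j\ge2$, (E2) holds with probability

$$M_j!\,(h/2)^{M_j}\ge\big(q^{j-J}/\mathrm e\big)^{M_j}.$$

Now condition on the opinions in $C_1\cup Z$. The remaining requirements concern single individuals and are independent. For each individual, (E4) excludes a set of length at most $2\Delta\lambda r\le|I_1|/4$. A member of $C_{j+1}\setminus C_j$ thus meets its requirements with probability at least $|I_j|/8=q^{j-J}/4$. Each of the at most $\Delta n_J$ constrained individuals outside $T_J$ does so with probability at least $1/2$. Since $n_j=q^{j-J}n_J$,

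$$-\log\mathbb P(E)\le O\big(\log(1/r)\big)+2\sum_{j=2}^Jn_j\log\big(4q^{J-j+1}\big)+\Delta n_J\le\frac{c_2}r$$

for a constant $c_2$.

The event $E$ depends only on the opinions in $T_J$ and its neighbours. Each piece is within distance two of at most $(\Delta^2+1)n_J$ others. We can therefore choose at least $c_3Nr^2$ rich pieces at mutual distance at least three, for a constant $c_3>0$. Their events are independent, so the probability that all fail is at most

$$\exp\big(-c_3Nr^2\mathrm e^{-c_2/r}\big).$$

With $c_1=2c_2$ and $r\ge c_1/\log N$, this tends to zero. ∎

## 4 Conclusion

On large connected networks with bounded degrees, many branch points and independent uniform opinions, steering requires neither new edges nor a fast control. One favourable neighbourhood is enough, and a larger population is more likely to contain one. Control can still fail because the network has too little branching. When a positive fraction of individuals are branch points, it fails with non-vanishing probability only at radii of order $1/\log N$ or below.

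These results concern reachability. The controls observe all opinions and perform moves one at a time on ever weaker ties, so they are very slow. The population sizes required by our estimates are also large. It would be useful to know which targets remain reachable within a prescribed time.

Two further questions remain open. Our moves rely on controlling $w_{ij}$ and $w_{ji}$ separately, and the positive results do not cover controls that must keep them equal. Finally, Theorem 3.3 identifies the critical radius only up to constants. We do not know whether, on lattices or random regular graphs, it is asymptotic to the threshold of the jigsaw process used for the lower bound.

## A Proofs

*Proof of Lemma 2.1.* Let $\xi$ be the current rest profile. First consider a single move of $i$ towards $j$. There is nothing to do if $\xi_i=\xi_j$. By symmetry, and after an arbitrarily small change in $y_i$, we may assume $\xi_i<y_i<\xi_j$. Choose $\eta>0$ with

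$$4\eta<\min\{\delta,\ y_i-\xi_i,\ \xi_j-y_i,\ r-(\xi_j-\xi_i)\}.$$

Weaken all weights until the sum of the off-diagonal weights is at most $\sigma\eta/r$. This does not change the rest profile, so by (2) every opinion is now within $\eta$ of its value in $\xi$. In particular $x_i<y_i$.

Now hold $w_{ij}$ at its current positive value and continue to weaken the other weights. The estimate (2) still applies to every individual $v\neq i$, who therefore stays within $2\eta$ of $\xi_v$. For $i$ we have

$$\frac{dx_i}{dt}=\frac{w_{ij}}{k_i}\,\phi(|x_j-x_i|)\,(x_j-x_i)+\chi(t),\qquad\int|\chi(t)|\,dt\le\eta.$$

Until $x_i$ reaches $y_i$, the first term is non-negative, and so $x_i\ge\xi_i-2\eta$. During this time

$$0<\xi_j-y_i-2\eta\le x_j-x_i\le\xi_j-\xi_i+4\eta<r.$$

By Assumption 1 and $k_i\le N$, the first term is bounded below by a positive constant. Hence $x_i$ reaches $y_i$ in finite time. At that moment the profile is within $2\eta$ of $y$, and by (2) its rest profile is within $3\eta<\delta$ of $y$.

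For several moves, use induction on their number. A move with fixed $i,j,\theta$ is a continuous map defined on a relatively open set of profiles. If the first move is reproduced accurately enough, the remaining moves are therefore allowed from the new rest profile, and end within $\delta/2$ of $y$. Apply the induction hypothesis to them with accuracy $\delta/2$. ∎

*Proof of Lemma 3.1.* Let $D_l(t)$ be the largest value of $|x_i(t)-x_i(0)|$ over individuals within distance $l$ of $v$ in $H$. Put

$$\Theta(t)=\int_0^t\Delta\mathrm e^{-\sigma s}\,ds\le\tau.$$

We have $D_n\le2$. Since $w_{ij}(t)\le\mathrm e^{-\sigma t}$ for $i\ne j$, equation (1) gives, for $l<n$,

$$D_l(t)\le\int_0^t\big(g+2D_{l+1}(s)\big)\,\Theta'(s)\,ds.$$

Iterating $n$ times yields

$$D_0(t)\le\frac g2\sum_{l=1}^n\frac{(2\Theta(t))^l}{l!}+\frac{2\,(2\Theta(t))^n}{n!}.$$

Letting $t\to\infty$ proves the lemma. ∎
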